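# The Optimal Lebesgue Constant of Greedy-Type Algorithms for μ-Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the best constant in the Lebesgue-type inequality for $\mu$-coherent dictionaries, minimized over all greedy-type algorithms. When an approximant with $n\ge m$ terms is compared with the best $m$-term approximant and $(2m-1)\mu<1$, the square of this constant is
$$\max\left\{1,\ \frac{(1-\mu)(1-(m-1)\mu)}{(1+(n-1)\mu)(1-(2m-1)\mu)}\right\}.$$
When $(2m-1)\mu\ge1$, the constant is infinite. A new super greedy algorithm, in which the residual is only almost orthogonal to the selected atoms, comes arbitrarily close to the optimum in $m$ steps. With $m-1$ steps, no greedy-type algorithm has a finite constant. The lower bound on the constant also holds for arbitrary algorithms that read the dictionary a bounded number of times with sublinear memory.

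**Keywords:** super greedy algorithm; coherence; best $m$-term approximation; Lebesgue-type inequality; optimal constant

**MSC:** 41A65; 41A46; 41A44; 68Q17

## 1. Introduction

Finding the best sparse approximation from a redundant system is a combinatorial problem. Greedy algorithms replace it by a few searches through the system. It is therefore important to know how much accuracy this replacement must cost, and which algorithm loses the least. We answer both questions for incoherent systems.

Let $\mathcal H$ be a real Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors, called atoms, whose span is dense in $\mathcal H$. For $0<\mu<1$, we call $\mathcal D$ *$\mu$-coherent* if $|\langle g,h\rangle|\le\mu$ for all distinct $g,h\in\mathcal D$. For a finite set $T\subset\mathcal D$, put
$$E(f,T):=\operatorname{dist}(f,\operatorname{span}T),\qquad \sigma_m(f):=\inf_{|T|\le m}E(f,T).$$
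An algorithm producing an $n$-term approximant $G(f)$ satisfies a Lebesgue-type inequality with constant $C$ if
$$\|f-G(f)\|\le C\sigma_m(f)\qquad\text{for all } f\in\mathcal H. \tag{1}$$

The orthogonal greedy algorithm (OGA) repeatedly selects the atom most correlated with the residual and projects $f$ onto the span of the selected atoms [1]. The orthogonal super greedy algorithm (OSGA) of Liu and Temlyakov [2] selects $s$ atoms at a time. We write $f_k$ for the residual after $k$ steps.

For small $m\mu$, Gilbert, Muthukrishnan and Strauss [3] and Tropp [4] proved (1) for the OGA with $n=m$ and $C=O(\sqrt m)$. Absolute constants, at the price of more terms, were obtained in [5,6]. Livshitz [7] showed that $2m$ terms suffice.

**Theorem 1** ([7]). *If $m\mu\le1/20$, the OGA satisfies $\|f_{2m}\|\le2.7\,\sigma_m(f)$.*

A second line of work, also begun in [3], keeps $n=m$ and changes the algorithm.

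**Theorem 2** ([8]). *If $m\mu<1/2$, two-phase greedy pursuit satisfies (1) with $n=m$ and $C^2=1+2m^2\mu/(1-2m\mu)^2$.*

Absolute constants for small $m\mu$ also follow from restricted isometry arguments [9,10]; see [11] for a recent account. Çivril [12] proved conditional hardness results for coherence $m^{-1+\epsilon}$.

Shao, Chang, Ye, Zhang and Xing [13] obtained $\|f_{Am}\|\le2.24(1+\epsilon)\sigma_m(f)$ for the OSGA, with $A\ge2$, $Ams\mu\le1/18$ and $\mu$ bounded away from zero. They observed that the constant, the oversampling and the coherence are coupled, and asked for the best constant. We take up this question with the algorithm also allowed to vary.

**Definition 1.** A *greedy-type algorithm* is given $f,m,n,\mu$ and has access to $\mathcal D$ only through *searches*. In a search, it names a real function $\varphi$ on the unit sphere and an integer $s$, and receives $s$ atoms with the largest values of $\varphi$. A *step* is a finite batch of searches, which may depend on $f$, on the answers from earlier steps and on random choices. The *budget* is an upper bound for the sum of all the integers $s$. The output is a linear combination of at most $n$ received atoms. All functions and rules are Borel measurable, and computation is unrestricted.

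With a bounded number of iterations, this class contains the pure, relaxed and orthogonal greedy algorithms, the OSGA, orthogonal least squares, one-atom exchange methods, iterative hard thresholding and CoSaMP.

An algorithm *achieves* $C$ if, for every finite $\mu$-coherent dictionary, every $f$ and every rule for resolving ties, the inequality in (1) holds with probability at least $2/3$. Let $\mathcal L(m,n,\mu)$ be the infimum of the constants achieved by greedy-type algorithms whose budget is finite and independent of $\mathcal H$, $\mathcal D$ and $f$. Put $\eta:=1-(2m-1)\mu$. For $\eta>0$, define
$$\Lambda:=\max\left\{1,\ \frac{(1-\mu)(1-(m-1)\mu)}{(1+(n-1)\mu)\,\eta}\right\}^{1/2},\qquad n_*:=\frac{m(1-\mu)}{\eta}.$$
For $\eta\le0$, put $\Lambda:=\infty$. Our main result is the following.

**Theorem 3.** *For all $n\ge m\ge1$ and $0<\mu<1$,*
$$\mathcal L(m,n,\mu)=\Lambda.$$
*Every $C>\Lambda$ is achieved by a deterministic algorithm with $m$ steps. No finite constant is achieved with $m-1$ steps, whatever the finite budget.*

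The upper bound comes from the following modification of the OSGA.

**ALMOST ORTHOGONAL SUPER GREEDY ALGORITHM (AOSGA)**

Fix integers $s\ge n$, $L\ge0$ and a number $0<\delta<1$. Set
$$\gamma:=\Big(\mu+\frac{1-\mu}{s}\Big)^{1/2},\qquad \beta_l:=\gamma(1-\delta)^l\quad(0\le l\le L),\qquad \mathcal P_0:=\emptyset.$$
For $j=1,\dots,m+1$, do the following.

1. For each $l$, let $z_{j,l}$ solve, with $\beta=\beta_l$ and $\mathcal P=\mathcal P_{j-1}$, the problem
$$\text{maximize }\langle f,z\rangle\quad\text{subject to}\quad\|z\|\le1,\quad|\langle z,g\rangle|\le\beta\ \ (g\in\mathcal P). \tag{2}$$
2. Let the block $B_{j,l}$ consist of $s$ atoms $g\in\mathcal D_j$ with the largest $|\langle z_{j,l},g\rangle|$. Here $\mathcal D_j:=\mathcal D$ for $j\le m$, and $\mathcal D_{m+1}:=\mathcal P_m$.
3. Put $\mathcal P_j:=\mathcal P_{j-1}\cup\bigcup_lB_{j,l}$.

The output $G(f)$ is the best approximation of $f$ by $n$ atoms lying in a single block.

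For $\beta=0$, problem (2) gives the normalized residual of the OSGA, provided that residual is nonzero. The last iteration does not consult $\mathcal D$, so the AOSGA makes $m$ steps. We assume that $|\mathcal D|\ge s$, since otherwise one search returns the whole dictionary. For infinite dictionaries we assume, as usual, that the blocks exist.

**Theorem 4.** *Let $\mathcal D$ be $\mu$-coherent, $\eta>0$, $s\ge n\ge m$ and $s>n_*$. The AOSGA satisfies the following bounds for every $f\in\mathcal H$.*

*(a) If $n=m$ and $L=0$, then*
$$\|f-G(f)\|^2\le\frac{s-m}{s-n_*}\,\Lambda^2\sigma_m(f)^2.$$

*(b) If $(1-\delta)^L\le\delta$, then*
$$\|f-G(f)\|^2\le\frac{s}{s-n_*}\Big(\Lambda^2+\frac{5\sqrt\delta}{\eta}\Big)\sigma_m(f)^2.$$

The lower bounds are quantitative and use no complexity-theoretic hypothesis.

**Theorem 5.** *Fix $n\ge m\ge1$, $0<\mu<1$ and $0<C<\infty$. There is $c>0$ such that the following holds for all large $N$. Suppose that an algorithm achieves $C$ on the $\mu$-coherent dictionaries with at most $N$ atoms in $\mathbb R^d$, where $d=\lceil c^{-1}\log N\rceil$.*

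*(a) If it is greedy-type and $C<\Lambda$, then its budget is at least $cN$.*

*(b) If it is greedy-type and makes at most $m-1$ steps, then its budget is at least $cN$.*

*(c) Let $m\ge2$ and $C<\Lambda$. If it is any randomized algorithm that reads the list of atoms in $p$ passes, keeps $b$ bits of memory between atoms, and computes its output from the final memory state, then $pb\ge cN$.*

Theorem 3 follows at once from Theorems 4 and 5.

**Remark 1.**

1. For $n=m$,
$$\Lambda^2=1+\frac{2m(m-1)\mu^2}{(1+(m-1)\mu)\,\eta}.$$
The excess over $1$ is less than $\mu$ times the excess in Theorem 2. For $m\mu\le1/18$, we get $\Lambda<1.0033$ with no extra terms.

2. We have $\Lambda=1$ exactly when $n\ge n_*$, and the constant $1$ is then attained (Remark 2). If $m\to\infty$, $n/m\to A$ and $m\mu\to t<1/2$, then
$$\Lambda^2\to\max\Big\{1,\frac{1-t}{(1+At)(1-2t)}\Big\}.$$
This is the optimal coupling between the constant, the oversampling and the coherence.

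3. The OGA is not optimal for $n=m\ge2$ and $\eta>0$. Take atoms $g,\psi_1,\dots,\psi_m$ with all mutual inner products $-\mu$, and let $f=\sum_i\psi_i-(m/n_*)g$. All atoms have the same absolute correlation with $f$, so the OGA may select $g$ first. After $m$ steps it then misses one $\psi_i$. Each atom has the same distance from the span of the others, so $\|f_m\|\ge(n_*/m)\sigma_m(f)$. In contrast, $\Lambda<(n_*/m)^{1/2}$.

Several ingredients come from earlier work. Problem (2) is the dual of the square-root Lasso [14]. The alternative between finding a new optimal atom and being almost finished is used in [3,4], and pruning a larger set of atoms is used in [10]. Atoms with equal negative inner products are the standard example at the exact recovery threshold $(2m-1)\mu=1$; see [6,15]. The main new points are the choice of the level $\gamma$, the exchange argument of Lemma 4, and a hidden configuration that matches the resulting bound exactly.

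Section 2 contains the lemmas. Theorems 4 and 5 are proved in Sections 3 and 4. In Section 5 we show that the final selection can be done in polynomial time with an arbitrarily small loss. Section 6 concludes.

## 2. Preliminary Lemmas

In Sections 2 and 3 we assume the hypotheses of Theorem 4, and $T$ is a set of $m$ atoms. Put
$$\mu_k:=\frac{1+(k-1)\mu}{k},\qquad\nu:=\frac{1-(m-1)\mu}{m},\qquad F(x):=\frac{1-x/\mu_n}{1-x/\nu}.$$
Then $\gamma^2=\mu_s$ and $\nu=\mu+(1-\mu)/n_*$. Hence $\mu<\gamma^2<\nu$ and $\gamma^2\le\mu_n$. Since $F$ is monotone on $[0,\nu)$ and $F(0)=1$,
$$F(x)\le\Lambda_s^2:=\max\{1,F(\gamma^2)\}\qquad(0\le x\le\gamma^2).$$
Direct computation gives $\Lambda^2=\max\{1,F(\mu)\}$ and
$$F(\gamma^2)=F(\mu)\,\frac{s-n}{s-n_*},\qquad\kappa:=1-\frac{\gamma^2}{\nu}\ge\eta\,\frac{s-n_*}{s}. \tag{3}$$
We write $Q_S(r):=\sum_{g\in S}\langle r,g\rangle^2$.

**Lemma 1.** *Let $S$ be a set of $k$ atoms, $r\in\mathcal H$ and $c_g:=\langle r,g\rangle/(k\mu_k)$. Then*
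$$Q_S(r)\le k\mu_k\|r\|^2, \tag{4}$$
$$\Big\|r-\sum_{g\in S}c_gg\Big\|^2\le\|r\|^2-\frac{Q_S(r)}{k\mu_k},\qquad E(r,T)^2\ge\|r\|^2-\frac{Q_T(r)}{m\nu}. \tag{5}$$
*If $k=n$ and*
$$\frac{Q_T(r)}m\le\min\Big\{\frac{Q_S(r)}n,\ \gamma^2\|r\|^2\Big\}, \tag{6}$$
*then $\|r-\sum_{g\in S}c_gg\|\le\Lambda_sE(r,T)$ and $\kappa\|r\|^2\le E(r,T)^2$.*

**Proof.** By Gershgorin's theorem, the eigenvalues of the Gram matrix of $S$ are at most $k\mu_k$, and those for $T$ are at least $m\nu$. This gives (4) and the second inequality in (5). The first inequality in (5) follows by expanding the square.

Under (6), we may assume $\|r\|=1$. Put $x=Q_T(r)/m\le\gamma^2$. By (5),
$$\Big\|r-\sum_{g\in S}c_gg\Big\|^2\le1-\frac x{\mu_n}=F(x)\Big(1-\frac x\nu\Big),\qquad E(r,T)^2\ge1-\frac x\nu\ge\kappa.\qquad\square$$

The next lemma shows that removing highly correlated atoms cannot increase the distance to $\operatorname{span}T$. Its first estimate is the familiar one behind the exact recovery condition [4].

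**Lemma 2.** *Let $f=r+\sum_gx_gg$, where the sum is finite, and let $\lambda\ge0$. Suppose that*
$$|\langle r,\psi\rangle|\le\lambda\quad(\psi\in T),\qquad x_g\langle r,g\rangle\ge\lambda|x_g|\quad(g\notin T).$$
*Then $E(r,T)\le E(f,T)$.*

**Proof.** Let $h=\sum_{\psi\in T}a_\psi\psi$ be the projection of $r$ onto $\operatorname{span}T$. Testing against the atom with the largest $|a_\psi|$ gives $(1-(m-1)\mu)\max|a_\psi|\le\lambda$. Since $\eta>0$, for $g\notin T$ we have
$$|\langle h,g\rangle|\le\frac{m\mu\lambda}{1-(m-1)\mu}\le\lambda.$$
Thus $x_g\langle r-h,g\rangle\ge0$ for $g\notin T$, while $r-h$ is orthogonal to $T$. Therefore
$$\|r-h\|^2=\langle r,r-h\rangle\le\langle f,r-h\rangle\le E(f,T)\,\|r-h\|.\qquad\square$$

**Lemma 3.** *Let $z$ solve (2), with $\beta>0$ and $\mathcal P$ finite. There are $\rho\ge0$ and coefficients $y_g$ such that*
$$f=\rho z+\sum_{g\in\mathcal P}y_gg,\qquad\rho(1-\|z\|)=0,\qquad y_g\langle z,g\rangle=\beta|y_g|. \tag{7}$$
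*If $\rho>0$ and $z'$ solves (2) with $(1-\delta)\beta$ in place of $\beta$, then $\|z-z'\|^2\le2\delta$.*

**Proof.** The point $0$ is strictly feasible, so the Karush–Kuhn–Tucker conditions hold, and they give (7). The vector $(1-\delta)z$ is feasible at the lower level. Hence
$$(1-\delta)(\rho+\beta\|y\|_1)=\langle f,(1-\delta)z\rangle\le\langle f,z'\rangle\le\rho\langle z,z'\rangle+(1-\delta)\beta\|y\|_1.$$
It follows that $\langle z,z'\rangle\ge1-\delta$. $\square$

We extend $y$ by zero outside $\mathcal P$. Its support may have many more than $n$ elements. The following exchange lemma returns the surplus to the residual while keeping control of the correlations.

**Lemma 4.** *Let $z,\rho,y$ be as in Lemma 3 with $\beta=\gamma$, and suppose that $|\langle z,\psi\rangle|\le\gamma$ for $\psi\in T$. Let $A\supset\operatorname{supp}y$ be a finite set of at least $n$ atoms. Then there are a set $S$ with $T\cap A\subset S\subset A$ and $|S|=n$, a vector $r$ with $f-r\in\operatorname{span}S$, and a number $a\ge0$, such that*

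*(i) $|\langle r,\psi\rangle|\le\rho|\langle z,\psi\rangle|+\mu a\le\gamma\|r\|$ for $\psi\in T$;*

*(ii) $|\langle r,g\rangle|\ge\rho|\langle z,g\rangle|+\mu a$ for $g\in S\setminus T$;*

*(iii) $E(r,T)\le E(f,T)$.*

**Proof.** Put $U=A\setminus T$ and $k=n-|T\cap A|$, so that $0\le k\le|U|$. After changing the signs of atoms, we may assume $\langle z,g\rangle\ge0$ on $U$. Then $y_g\ge0$ on $U$.

For $w\in\mathbb R^U$ with $0\le w_g\le y_g$, define
$$v(w):=\sum_{g\in U}w_gg,\qquad a(w):=\sum_{g\in U}w_g,$$
$$e_g(w):=\langle v(w),g\rangle-\mu a(w)=(1-\mu)w_g-\sum_{h\in U\setminus\{g\}}(\mu-\langle g,h\rangle)w_h. \tag{8}$$
All factors $\mu-\langle g,h\rangle$ in (8) are nonnegative. Since $w$ is supported on $\operatorname{supp}y$, we have $\langle v(w),z\rangle=\gamma a(w)$. Consequently,
$$\sum_{g\in U}w_ge_g(w)=\|v(w)\|^2-\mu a(w)^2\ge(\gamma^2-\mu)a(w)^2. \tag{9}$$

Call a pair $(w,J)$ admissible if $J\subset U$, $|J|\le k$, $w=y$ on $U\setminus J$, and $e_g(w)\ge0$ on $J$. The pair $(y|_U,\emptyset)$ is admissible, and for each $J$ the admissible $w$ form a compact set. Choose an admissible pair with $a(w)$ minimal and, subject to this, with $|J|$ maximal.

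We claim that $|J|=k$. Suppose instead that $|J|<k$. By maximality, $e_g(w)<0$ on the nonempty set $U\setminus J$. If $e_g(w)>0$ for some $g\in J$, then $w_g>0$ by (8). Decreasing $w_g$ slightly keeps $e_g\ge0$ and decreases no other $e_h$, contrary to minimality. Hence $e_g(w)\le0$ on all of $U$. Now (9) forces $w=0$, so every $e_g(w)$ vanishes. This contradicts the strict inequality on $U\setminus J$.

Set $S=(T\cap A)\cup J$, $a=a(w)$ and $r=\rho z+v(w)$. Then
$$f-r=\sum_{\psi\in T\cap A}y_\psi\psi+\sum_{g\in J}(y_g-w_g)g\in\operatorname{span}S.$$
We have $\|r\|\ge\langle r,z\rangle=\rho+\gamma a$, and so $\lambda:=\rho\gamma+\mu a\le\gamma\|r\|$. Together with coherence, this proves (i). Property (ii) follows from $e_g(w)\ge0$ on $J$.

Finally, if $g\in J$ and $y_g-w_g>0$, then $\langle z,g\rangle=\gamma$, whence $\langle r,g\rangle\ge\lambda$. Lemma 2 gives (iii). $\square$

## 3. Proof of Theorem 4

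Fix a set $T$ of $m$ atoms. It suffices to find $n$ atoms in one block that satisfy the required bound with $E(f,T)$ in place of $\sigma_m(f)$.

If each of the first $m$ iterations finds a new atom of $T$, then $T\subset\mathcal P_m$. In every case, therefore, there is $j\le m+1$ such that
$$T\subset\mathcal D_j,\qquad T\cap B_{j,l}\subset\mathcal P_{j-1}\quad(0\le l\le L). \tag{10}$$
Fix this $j$, write $z_l=z_{j,l}$ and $B_l=B_{j,l}$, and put
$$A_l:=\{g\in\mathcal D_j:|\langle z_l,g\rangle|\ge\beta_l\}.$$
At level $l$, the coefficients in (7) are supported on $A_l$.

We need two consequences of the choice of $\gamma$:
$$A_0\subset B_0,\qquad|\langle z_0,\psi\rangle|\le\gamma\quad(\psi\in T). \tag{11}$$
Since $\mu_{s+1}<\gamma^2$, inequality (4) gives $|A_0|\le s$, which proves the inclusion. For $\psi\in T\cap B_0$, the second assertion follows from (10) and (2). For $\psi\in T\setminus B_0$, inequality (4) gives
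$$|\langle z_0,\psi\rangle|\le\min_{g\in B_0}|\langle z_0,g\rangle|\le\gamma.$$

**Proof of (a).** Apply Lemma 4 with $z=z_0$ and $A=B_0$. The sets $S\setminus T\subset B_0$ and $T\setminus S=T\setminus B_0$ have the same size. By the definition of $B_0$ and properties (i) and (ii), each atom of the first set has at least as large an absolute correlation with $r$ as each atom of the second. Thus $Q_T(r)\le Q_S(r)$, and (i) gives the remaining part of (6). By Lemma 1 and (iii),
$$E(f,S)=E(r,S)\le\Lambda_sE(r,T)\le\Lambda_sE(f,T). \tag{12}$$
For $n=m$ we have $F\ge1$ on $[0,\nu)$, so (3) gives (a). $\square$

**Proof of (b).** By (3), it is enough to find $n$ atoms $S$ in one block with
$$E(f,S)^2\le\big(\Lambda_s^2+5\sqrt\delta/\kappa\big)E(f,T)^2. \tag{13}$$

*Case 1: $|A_0|\ge n$.* Apply Lemma 4 with $z=z_0$ and $A=A_0$, and put $\lambda=\rho\gamma+\mu a$. The absolute correlations with $r$ are at most $\lambda$ on $T$ and at least $\lambda$ on $S\setminus T$. Hence
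$$Q_S(r)\ge Q_T(r)+(n-m)\lambda^2\ge\frac nmQ_T(r).$$
So (6) holds, and (12) follows as before.

*Case 2: $|A_0|<n$.* Let $l$ be the largest index with $|A_l|<n$. Write $z=z_l$ and $\beta=\beta_l$, and take $\rho,y$ from (7). Let $S$ consist of $n$ atoms of $B_l$ with the largest $|\langle z,g\rangle|$. Then $\operatorname{supp}y\subset A_l\subset S$. If $\rho=0$, then $E(f,S)=0$. We may therefore assume $\rho>0$, so that $\|z\|=1$.

By (10), $T\cap A_l\subset\mathcal P_{j-1}$. It follows that $|\langle z,\psi\rangle|\le\beta$ for all $\psi\in T$. Lemma 2, with $r=\rho z$ and $\lambda=\rho\beta$, and (5) give
$$E(f,T)^2\ge\rho^2(1-\beta^2/\nu)\ge\kappa\rho^2. \tag{14}$$

We next show that
$$\frac{Q_S(z)}{n\mu_n}\ge\frac{\beta^2}{\mu_n}-5\sqrt\delta. \tag{15}$$
If $l=L$, then $\beta^2/\mu_n\le\delta^2$ and (15) is trivial. Otherwise, choose $S'\subset A_{l+1}$ with $|S'|=n$. The triangle inequality, (4) and Lemma 3 yield
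$$Q_S(z)^{1/2}\ge Q_{S'}(z)^{1/2}\ge\sqrt n\,(1-\delta)\beta-\sqrt{n\mu_n}\sqrt{2\delta}.$$
With $X=\beta/\sqrt{\mu_n}\le1$, this gives $(Q_S(z)/(n\mu_n))^{1/2}\ge\max\{0,X-\delta-\sqrt{2\delta}\}$. The square of the right-hand side is at least $X^2-2\delta-2\sqrt{2\delta}$, which proves (15).

By (5) and (15),
$$E(f,S)^2=\rho^2E(z,S)^2\le\rho^2\big(1-\beta^2/\mu_n+5\sqrt\delta\big).$$
Combining this with (14) and $F(\beta^2)\le\Lambda_s^2$ proves (13). $\square$

**Remark 2.** If a budget exponential in $m$ is allowed, the term involving $\delta$ can be removed by branching, as in multipath matching pursuit [16]. Start from $K=\emptyset$. For each set $K$ with $|K|<m$, let $r_K$ be the residual of projecting $f$ onto $\operatorname{span}K$. Find the set $B_K$ of $s$ atoms outside $K$ most correlated with $r_K$, and branch to all sets $K\cup\{g\}$, $g\in B_K$.

Following a branch inside $T$, we reach either $K=T$ or a set $K$ with $B_K\cap T=\emptyset$. In the second case, complete $K$ to an $n$-element set $S$ by atoms of $B_K$. Since $r_K\perp K$ and $(n-|K|)/n\ge(m-|K|)/m$, condition (6) holds for $r_K$. The best $n$ received atoms therefore give the constant $\Lambda_s$, which equals $1$ when $n\ge n_*$.

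## 4. Proof of Theorem 5

We resolve ties by the lexicographic order on $\mathbb R^d$. A greedy-type algorithm with budget $q$ can then be run on any set of at least $q$ unit vectors; we stop it if it is undefined or about to exceed its budget. Call a vector $x$ a *violator* of a run if, in some search, $x$ ranks above the last atom returned. Adding vectors that are not violators leaves the run unchanged.

We use a form of the sampling lemma of Gärtner and Welzl [17].

**Lemma 5.** *Let $X_0,\dots,X_M$ be independent unit vectors with a common nonatomic distribution. Run a greedy-type procedure with budget $q\le M$ on $\{X_1,\dots,X_M\}$, its other data being independent of $(X_0,\dots,X_M)$. Then $X_0$ is a violator with probability at most $q/(M+1)$.*

**Proof.** Run the procedure also on $\{X_0,\dots,X_M\}$. The two runs agree until the first step in which $X_0$ violates a search, and in that step the second run returns $X_0$. The second run returns at most $q$ of the $M+1$ vectors, and by symmetry each is equally likely to be returned. $\square$

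We also use the standard estimate $\mathbb P(|\langle\xi,v\rangle|>\theta)\le2e^{-k\theta^2/2}$, where $\xi$ is uniform on the unit sphere of $\mathbb R^k$ and $\|v\|\le1$. Each $\theta>0$ below depends only on $m,n,\mu,C$. We take $c$ so small that this probability is at most $2N^{-3}$ for $k\ge d-1$. Any $O(N^2)$ such inner products are then simultaneously at most $\theta$ in modulus with probability $1-o(1)$.

**The hidden configuration.** Let $0<\alpha<\min\{\mu,1/(2m-1)\}$, and fix a unit vector $u\in\mathbb R^d$. Choose $v_1,\dots,v_m\perp u$ with
$$\|v_i\|^2=1-\alpha,\qquad\langle v_i,v_k\rangle=-2\alpha\quad(i\ne k).$$
Such vectors exist because the least eigenvalue of this Gram matrix is $1-(2m-1)\alpha>0$.

A *cluster* is the set of unit vectors $\sqrt\alpha\,u+Rv_i$, $1\le i\le m$, where $R$ is a Haar-distributed orthogonal map of $u^\perp$. Its atoms have a common distribution and mutual inner products $-\alpha$. Their mean has squared norm $(1-(m-1)\alpha)/m$ and inner product $\sqrt\alpha$ with $u$. Hence, if the dictionary contains a whole cluster,
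$$\sigma_m(u)^2\le e_{\rm in}:=\frac{1-(2m-1)\alpha}{1-(m-1)\alpha}. \tag{16}$$

Let $0<\theta<\min\{\mu-\alpha,(1-\alpha)/n\}$. Call a family of clusters *good* if $|\langle Rv_i,R'v_k\rangle|\le\theta$ whenever $R,R'$ belong to different clusters. At most $N$ independent clusters form a good family with probability $1-o(1)$, and the union of a good family is $\mu$-coherent.

Take at most $n$ atoms $g_i$ from pairwise different clusters of a good family, and any coefficients $x_i$ with sum $a$. Separating the components along $u$ and in $u^\perp$, and then minimizing over $a$, we get
$$\Big\|u-\sum_ix_ig_i\Big\|^2\ge(1-a\sqrt\alpha)^2+\frac{1-\alpha-n\theta}{n}a^2\ge e_{\rm out}:=\frac{1-\alpha-n\theta}{1+(n-1)\alpha-n\theta}. \tag{17}$$
Letting $\theta\to0$ and then letting $\alpha$ tend to either end of its range shows that $\sup e_{\rm out}/e_{\rm in}\ge\Lambda^2$. This includes the case $\Lambda=\infty$. For $C<\Lambda$ we may therefore fix $\alpha,\theta$ with
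$$e_{\rm out}>C^2e_{\rm in}. \tag{18}$$

**Proof of (a).** Let $\mathcal X$ consist of the first atoms of $N-m$ independent clusters. Form $\mathcal D$ by adding one further independent cluster in full, and take $f=u$. With probability $1-o(1)$, the clusters form a good family and $\mathcal D$ spans $\mathbb R^d$.

Suppose that the budget is $q\le N/(10m)$. Each added atom is independent of $\mathcal X$ and is distributed like the elements of $\mathcal X$. By Lemma 5, the probability that some added atom violates the run on $\mathcal X$ is at most $mq/(N-m)\le0.1+o(1)$. If none does, the output on $\mathcal D$ uses only atoms of $\mathcal X$, and (1) fails by (16)–(18).

Thus, for large $N$, with probability at least $0.8$ the set $\mathcal D$ is a $\mu$-coherent dictionary on which the algorithm fails. For some fixed such dictionary, the failure probability exceeds $1/3$. $\square$

**Proof of (b).** Now let $\mathcal X$ consist of $N-m$ independent uniform unit vectors, and let $\xi_1,\dots,\xi_m$ be further independent uniform unit vectors. Put
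$$\psi_i=\frac{\xi_i-\frac\mu2\xi_{i+1}}{\|\xi_i-\frac\mu2\xi_{i+1}\|}\quad(i<m),\qquad\psi_m=\xi_m,\qquad f=\xi_1,$$
and $\mathcal D=\mathcal X\cup\{\psi_1,\dots,\psi_m\}$. Apply the concentration estimate with a sufficiently small $\theta$. With probability $1-o(1)$, the set $\mathcal D$ is a $\mu$-coherent dictionary, and $\psi_1,\dots,\psi_m$ together with any $n$ elements of $\mathcal X$ are linearly independent. By telescoping, $f$ is a combination of the $\psi_i$ in which $\psi_m$ has a nonzero coefficient. Hence $\sigma_m(f)=0$, and (1) fails unless the algorithm receives $\psi_m$.

Consider a modified run in which the searches of step $j$ are answered from $\mathcal X\cup\{\psi_1,\dots,\psi_j\}$. It can be carried out by searching $\mathcal X$ and merging the known vectors $\psi_1,\dots,\psi_j$ into the answers. It is therefore a procedure on $\mathcal X$ with the same budget $q$.

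The searches made at step $j$ depend only on $\mathcal X$, the random choices of the algorithm and $\xi_1,\dots,\xi_j$. For $i>j$, the vector $\psi_i$ is uniform on the sphere and independent of these data. By Lemma 5, it violates one of the searches of $\mathcal X$ at step $j$ with probability at most $q/(N-m)$.

If none of these fewer than $m^2$ events occurs, the modified run is the true run, and $\psi_m$ is not received in $m-1$ steps. For $q\le N/(10m^2)$, we conclude as in (a). $\square$

**Proof of (c).** We use a reduction from set disjointness, in the manner of [18]. There are $m$ players, and player $i$ holds a set $I_i\subset\{1,\dots,M\}$. It is promised that the sets either are pairwise disjoint, or have one element common to all and are otherwise disjoint. By [19], deciding which case holds with probability at least $2/3$ requires $\Omega(M/(m\log m))$ bits of broadcast communication.

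Take $M=N-m-d$. Fix a good family of $M+d$ clusters such that the first atoms of the last $d$ clusters span $\mathbb R^d$. The list of atoms begins with these $d$ vectors. Player $i$ then appends the $i$-th atom of cluster $k$ for each $k\in I_i$. The result is a $\mu$-coherent dictionary with at most $N$ atoms.

The players simulate the algorithm for $f=u$ by passing on its memory, using at most $pmb$ bits. If the sets are disjoint, no two atoms of the dictionary belong to the same cluster. Otherwise the dictionary contains a whole cluster, and by (16)–(18) every output satisfying (1) uses two of its atoms. The output thus distinguishes the two cases, which gives $pb\ge cN$. $\square$

## 5. Computational Cost

The last operation of the AOSGA chooses the best $n$ atoms in a block. We replace this exhaustive search by low-rank approximation and enumeration, in the spirit of Frieze and Kannan [20].

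**Theorem 6.** *Fix $\epsilon,\eta_0>0$. For finite $\mu$-coherent dictionaries in $\mathbb R^d$ with $\eta\ge\eta_0$, the constant $\Lambda+\epsilon$ is achieved in $m$ steps, each consisting of $O(1)$ searches with $s=O(m)$. The remaining work consists of $O(m)$ convex problems (2) with $O(m^2)$ constraints, $O(m)$ diagonalizations of $s\times s$ matrices, and $d\,m^{O(1)}$ arithmetic operations. The implied constants depend only on $\epsilon$ and $\eta_0$.*

**Proof.** We may assume $n\le\lceil n_*\rceil$, since $\Lambda=1$ from that point on. Note that $n_*\le m/\eta_0$ and $\Lambda^2\le1/\eta_0$. Choose constants $K_0,\delta,L$ so that, with $s=K_0m$, Theorem 4(b) gives the constant $\Lambda+\epsilon/2$ and $\kappa\ge\eta_0/2$.

We generate candidates from every block and output the best one. Let $T$ be optimal and put $\sigma=\sigma_m(f)$. The first candidate is the projection onto the $n$ atoms of the block most correlated with its vector $z$. This covers Case 2 of Section 3.

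In Case 1, use the notation of Lemmas 1 and 4. The coefficient vector $x^*=y-w+c$ is supported on $S$ and has error at most $\Lambda_s\sigma$. Since $\mu a^2\le\|v(w)\|^2\le\|r\|^2$, we have
$$\|w\|_2^2\le\|v(w)\|^2+\mu a^2\le2\|r\|^2.$$
Also $\|c\|_2\le\|r\|$ and $\rho\le\|r\|$. Therefore
$$\max\{\rho,\|x^*-y\|_2\}\le3\|r\|\le R_0:=3\sigma/\sqrt\kappa.$$

To estimate $R_0$, let $\Delta$ be $\rho$ plus the sum of all but the $m$ largest numbers $|y_g|$. Clearly $\sigma\le\Delta$. The computation proving Lemma 4(i) shows that $r_0=\rho z+\sum_{g\notin T}y_gg$ satisfies $\|r_0\|\ge\gamma\Delta$ and $|\langle r_0,\psi\rangle|\le\gamma\|r_0\|$ on $T$. By (5),
$$\sigma=E(r_0,T)\ge\sqrt\kappa\,\gamma\Delta\ge\sqrt{\kappa/s}\,\Delta.$$
If $\Delta=0$, then $y$ is an exact $m$-term representation. Otherwise, one of $O(\log s)$ trial values $R$ lies in $[R_0,2R_0]$. Rescale so that this value is $1$. Then $\sigma\ge\sqrt\kappa/6$.

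Let $I+W$ be the Gram matrix of the block, and put $h=x-y$. Then
$$\Big\|f-\sum_gx_gg\Big\|^2=\rho^2+\sum_g\big(h_g^2-2\rho\langle z,g\rangle h_g\big)+\langle Wh,h\rangle.$$
The Frobenius norm of $W$ is at most $s\mu\le K_0$. Fix $0<\tau<1$. The matrix $W$ has $k\le(K_0/\tau)^2$ eigenvalues $\lambda_i$ with $|\lambda_i|>\tau$; let $u_i$ be corresponding orthonormal eigenvectors. Replacing $\langle Wh,h\rangle$ by
$$\tau\|h\|_2^2+\sum_{i\le k}\lambda_i\langle u_i,h\rangle^2$$
increases the objective by an amount in $[0,2\tau\|h\|_2^2]$.

Put $\omega=\tau/s^2$ and restrict $h_g$ to $[-1,1]\cap(\omega\mathbb Z\cup\{-y_g\})$. Rounding the coordinates of $x^*-y$ on $S$ toward zero changes its objective by $O(\tau)$ and preserves sparsity. Also round every product $u_{i,g}h_g$ to $\omega\mathbb Z$. For all permitted $h$, this changes the objective by at most $2K_0s^{3/2}\omega+K_0s^{5/2}\omega^2=O(\tau)$.

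The new objective is a sum of functions of single coordinates, plus a function of $k$ rounded sums. Dynamic programming over the atoms minimizes it under the constraint $|\operatorname{supp}x|\le n$. A state records the number of nonzero coefficients and the $k$ partial sums, so the cost is $(s/\omega)^{O(k+1)}$. The minimizer has squared error at most $\Lambda_s^2\sigma^2+O(\tau)$. A sufficiently small constant $\tau$ completes the proof. $\square$

## 6. Concluding Remarks

For every $n\ge m$ and every $\mu$, we have found the best Lebesgue constant available to greedy-type algorithms and the least number of steps needed to approach it. Selecting many atoms per step cannot reduce the worst-case number of steps below $m$. Combined with relaxed orthogonality and pruning, however, it gives the optimal constant in the limit, and for $n=m\ge2$ this is less than the square root of the constant of the OGA.

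Theorem 3 concerns the best algorithm in the class and does not identify the constant of the unmodified OSGA. Our lower bounds also do not cover all polynomial-time algorithms, since the hidden cluster of Section 4 can be found by examining all pairs of atoms. Finally, the exponent in Theorem 6 depends on $\epsilon$ and $\eta_0$. A practical pruning rule with the same guarantee would be of interest.
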